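\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{Theorem \ref{#1}.}\itshape}{\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\PW}{\mathcal{P}_{\mathcal{PW}}}
\newcommand{\BPW}{\mathcal{P}_{\mathcal{BPW}}}
\newcommand{\ED}{\mathcal{P}_{\mathcal{ED}}}
\newcommand{\HD}{\mathcal{P}_{\mathcal{HD}}}
\newcommand{\QHD}{\mathcal{P}_{\mathcal{QHD}}}

\title{Learning Time Dependent Choice:\\ Exact VC Dimension and the Cost of Present Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the VC dimension of models of choice over time in which payoffs are weighted by polynomials of degree $d$. Chase and Prasad showed that it is at most $(1+o(1))\log d$, with or without a parameter for present bias. Without that parameter we find the optimal bound for every $d$: it is the largest $n$ with $2^n\le nd+1$. This gives the exact VC dimension of exponential and of hyperbolic discounting over $T$ periods, which is $\log T+\log\log T+O(1)$. With present bias we improve both the upper and the lower bound. In particular, for large $T$ the VC dimension of quasi-hyperbolic discounting lies between $\log T+\frac32\log\log T$ and $\log T+\frac{11}{6}\log\log T+O(1)$, so present bias adds $\Theta(\log\log T)$ to the dimension. The main tool is a bound on levels in arrangements of polynomial graphs that is subquadratic in the number of graphs and linear in their degree.
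\end{abstract}

\section{Introduction}

An analyst watches an agent choose between streams of payoffs and wants to predict the agent's later choices. The amount of data this takes is governed by the VC dimension of the model that the analyst assumes. The same number measures how permissive the model is: it is the size of the largest questionnaire on which no combination of answers refutes the model.

Chase and Prasad \cite{CP} studied this number for agents whose weights on the $T$ time periods are known polynomials, of degree at most $d$, in a private parameter $\delta$. They also allowed a second parameter $\beta$ that expresses present bias. Their main theorem bounds the VC dimension of both classes by $(1+\varepsilon)\log d$ for large $d$, and they prove a lower bound of $\lfloor\log d\rfloor$ when the weights span all polynomials of degree at most $d$. These bounds do not distinguish exponential, hyperbolic and quasi-hyperbolic discounting. We determine the dimension of the first two models exactly and show that the third exceeds it by an unbounded amount.

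We first describe the results informally. Precise statements are in Section 3.

\subsubsection*{Summary of results and techniques}

The counting in the proof of \cite{CP} gives more than their theorem states. It shows that $n$ shattered pairs of plans satisfy $2^n\le nd+1$ with one parameter, and $2^n=O(dn^2)$ with two. We show that the first inequality is exactly the truth and that the second is not tight.

With one parameter, the work is in the lower bound. We follow \cite{CP} in building polynomials from a Hamiltonian path in the hypercube, but we choose a path that uses all directions as evenly as possible.

With two parameters, each pair of plans becomes the graph of a polynomial in the parameter plane. Most labelings have about as many zeros as ones, so most of them must be realized in the middle $O(\sqrt n)$ levels of the arrangement of these graphs. We prove that these levels have only $O(dn^{11/6})$ vertices. The difficulty is that $d$ is exponential in $n$, so the bound must be linear in $d$. We achieve this by attaching one determinant to a random sample of the graphs and charging the double crossings of all pairs in the sample to its roots. For the lower bound, we use interpolation to make the graphs imitate many line arrangements in succession, each with rich middle levels.

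We do not determine the coefficient of $\log\log d$ in the two-parameter case. Our bounds place it between $3/2$ and $11/6$. We also show that an upper bound with coefficient $3/2+o(1)$ would imply a near-linear bound for halving lines.

\subsubsection*{Related work}

Basu and Echenique \cite{BE} used the VC dimension to compare theories of choice under uncertainty, and \cite{CP} brought this approach to choice over time. We know of no later improvement of the bounds in \cite{CP}. General estimates for classes defined by polynomial inequalities, such as those of Goldberg and Jerrum \cite{GJ}, give $O(\log d)$ with a larger leading constant.

Hamiltonian cycles of the hypercube that use all directions about equally often are called balanced Gray codes. They were constructed by Bakos and again by Bhat and Savage \cite{BS}, who used a recursion of Robinson and Cohn; see \cite[Section 3.2]{Mutze} for the history. Cycles suffice for our exact formula when $d$ is even. For odd $d$ we need a version for paths. We prove it in the appendix by a variant of the same recursion, and claim no novelty for that method.

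Levels in arrangements of curves have mostly been studied for curves of constant degree. Sharir and Zahl \cite{SZ} bound the complexity of a level of $n$ algebraic curves of degree $d$ by $O_d(n^{5/3}\log^{O_d(1)}n)$. Bounds of this form give no information in our range of $d$. From that line of work \cite{ESZ,AS,SZ} we take the idea of recording the slope of a curve as a third coordinate, so that two consecutive crossings become a cycle in space. Our Lemma \ref{lem:thom} is a variant, for pairs of polynomials, of the way Thom's lemma orders points by the signs of derivatives \cite{CR}. We pass from double crossings to levels with Chan's inequality \cite{Chan} and the sampling method of Clarkson and Shor \cite{CS}. The new step is Lemma \ref{lem:lens}. The middle level is also known to be the bottleneck for monotone Venn diagrams \cite{BR}. Our lower bound uses T\'oth's point sets with many halving lines \cite{Toth}, along with the standard device of replacing a line by a bundle of parallel copies.

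\section{Model and Preliminaries}

We use the model and notation of \cite{CP}. A \emph{plan} is a vector in $\RR^T$ listing a payoff for each period. A \emph{model} $\mathcal P$ is a set of preference relations on plans. We write $\log$ for the base $2$ logarithm, $\ln$ for the natural logarithm, and $[n]$ for $\{1,\dots,n\}$. All implied constants in our results are absolute.

\subsection{Learnability}

A relation $\succsim$ gives a pair of plans $(x,y)$ the label $1$ if $x\succsim y$ and the label $0$ otherwise. A model \emph{shatters} $n$ pairs if its relations produce all $2^n$ labelings of them. The \emph{VC dimension} $VC(\mathcal P)$ is the largest number of pairs that it shatters. Under the usual measurability conditions, PAC learning with error $\varepsilon$ and failure probability $\eta$ takes $\Theta((VC(\mathcal P)+\log(1/\eta))/\varepsilon)$ samples \cite{Hanneke}. Our results concern the dimension itself and do not change this order of magnitude.

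\subsection{Discounted utility}

An agent with discount function $D$ ranks plans by $\sum_t D(t)x_t$. The three standard models are:
\begin{itemize}
\item $\ED$ (exponential): $D(t)=\delta^t$, with $\delta\in(0,1)$.
\item $\HD$ (hyperbolic): $D(t)=1/(1+t\alpha)$, with $\alpha>0$.
\item $\QHD$ (quasi-hyperbolic): $D(1)=1$ and $D(t)=\beta\delta^{t-1}$ for $t>1$, with $\beta,\delta\in(0,1)$.
\end{itemize}

More generally, fix real polynomials $Q_1,\dots,Q_T$ of degree at most $d$. Associate with a pair $(x,y)$ the polynomial $P=\sum_t(x_t-y_t)Q_t$. The models $\PW$ and $\BPW$ consist of the relations
\begin{align*}
\PW:&\quad x\succsim y\iff P(\delta)\ge0,\\
\BPW:&\quad x\succsim y\iff P(\delta)+\lambda P(0)\ge0,\qquad \lambda=1/\beta-1.
\end{align*}
Our upper bounds allow all real $\delta$ and $\lambda$, and our lower bounds use only $\beta,\delta\in(0,1)$. We call the weights \emph{spanning} if they span the polynomials of degree at most $d$. In that case every such polynomial is associated with some pair of plans.

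As observed in \cite{CP}, the three standard models have spanning weights with $d=T-1$, after multiplying utilities by a positive factor. The weights $Q_t(\delta)=\delta^{t-1}$ give $\PW=\ED$ and $\BPW=\QHD$. The weights $Q_t(\alpha)=\prod_{s\ne t}(1+s\alpha)$ give $\PW=\HD$. They are linearly independent because only $Q_t$ is nonzero at $-1/t$.

\section{Main Results}

We state the results first for agents with one private parameter and then for agents who also have present bias.

\subsection*{An agent with one parameter}

For $d\ge1$, let $\varphi(d)$ be the largest integer $n$ with $2^n\le nd+1$. Taking logarithms gives $\varphi(d)=\log d+\log\log d+O(1)$ for $d\ge2$.

\begin{thm}\label{thm:exact}
Let $d\ge1$. For any $T$ and any weights of degree at most $d$, we have $VC(\PW)\le\varphi(d)$. Equality holds if the weights are spanning.
\end{thm}

For example, exponential discounting over $365$ periods has VC dimension exactly $12$. The construction of \cite{CP} shatters $8$ pairs.

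\subsection*{An agent with present bias}

The bounds available from \cite{CP} and its proof are $\lfloor\log d\rfloor$ and $\log d+2\log\log d+O(1)$. We improve both.

\begin{thm}\label{thm:upper}
Let $d\ge2$. For any $T$ and any weights of degree at most $d$,
\[VC(\BPW)\le\log d+\tfrac{11}{6}\log\log d+O(1).\]
\end{thm}

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that, for all sufficiently large $d$ and all spanning weights,
\[VC(\BPW)\ge\log d+\tfrac32\log\log d+c\sqrt{\log\log d}.\]
\end{thm}

For the discounted utility models we obtain the following.

\begin{cor}
For every $T\ge2$, we have $VC(\ED)=VC(\HD)=\varphi(T-1)$. For all sufficiently large $T$,
\[\tfrac12\log\log T\le VC(\QHD)-VC(\ED)\le\tfrac56\log\log T+O(1).\]
\end{cor}

Section 4 proves Theorem \ref{thm:exact}, and Section 5 proves Theorems \ref{thm:upper} and \ref{thm:lower}.

\section{PAC Learning with One Parameter}

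We need the following fact, which is proved in the appendix.

\begin{lem}\label{lem:gray}
For every $n\ge1$, the hypercube $\{0,1\}^n$ has a Hamiltonian path along which each coordinate changes at most $\lceil(2^n-1)/n\rceil$ times.
\end{lem}

\begin{restate}{thm:exact}
Let $d\ge1$. For any $T$ and any weights of degree at most $d$, we have $VC(\PW)\le\varphi(d)$. Equality holds if the weights are spanning.
\end{restate}

\begin{proof}
The upper bound is the root count of \cite{CP}. Suppose that pairs with polynomials $P_1,\dots,P_n$ receive all labelings at the parameters $\delta_1<\dots<\delta_{2^n}$. Adding a small positive constant to each $P_i$ keeps these labels and makes every $P_i(\delta_j)$ nonzero. Each interval $(\delta_j,\delta_{j+1})$ then contains a root of some $P_i$. Hence $2^n-1\le nd$.

Conversely, suppose that $2^n-1\le nd$. By Lemma \ref{lem:gray} there is a Hamiltonian path $u_1,\dots,u_{2^n}$ along which each coordinate changes at most $d$ times. Choose $0<r_1<\dots<r_{2^n-1}<1$. Let $P_i(\delta)=\pm\prod_j(\delta-r_j)$, where the product is over the $j$ for which $u_j$ and $u_{j+1}$ differ in coordinate $i$. Choose the signs so that the labeling on $(0,r_1)$ is $u_1$. As $\delta$ passes $r_j$, the labeling changes from $u_j$ to $u_{j+1}$, so all labelings occur. Each $P_i$ has degree at most $d$, so for spanning weights it is associated with a pair of plans.
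\end{proof}

\section{PAC Learning with Present Bias}

In this section we work only with the polynomials associated with pairs of plans, so we reuse $x,y,z$ as real coordinates.

\subsection{Preliminaries}

Call a family of polynomials $p_1,\dots,p_n$ of degree $d\ge1$ \emph{generic} if its $n(d+1)$ coefficients are algebraically independent over $\mathbb Q$. We refer to the graphs as \emph{curves}. In a generic family, each difference $p_a-p_b$ has simple roots, and differences of distinct pairs have no common root. This is because the relevant discriminants and resultants are nonzero integer polynomials in the coefficients.

A \emph{vertex} is a crossing of two curves. At any $x$ that is not the abscissa of a vertex, rank the curves $1,\dots,n$ from the bottom. Each vertex exchanges two ranks $j$ and $j+1$, and we call $j$ its \emph{level}. Let $v_j$ be the number of vertices of level $j$, with $v_j=0$ unless $1\le j<n$.

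A \emph{lens} is a pair $\{a,b\}$ together with two consecutive real roots $s<t$ of $p_a-p_b$. Its \emph{interval} is $(s,t)$. Since the roots are simple, $p_a'-p_b'$ has opposite signs at $s$ and $t$. The next lemma will let us use this reversal.

\begin{lem}\label{lem:thom}
Let $m\ge2$, and let $f,g,\tilde f,\tilde g$ be real polynomials of degree less than $m$. Put
\[F_j=f^{(j)}\quad(0\le j\le m-1),\qquad G_j=f^{(j)}g^{(j+1)}-g^{(j)}f^{(j+1)}\quad(0\le j\le m-2),\]
and define $\tilde F_j,\tilde G_j$ in the same way from $\tilde f,\tilde g$. Let $z_1<z_2$ and $\tilde z_1<\tilde z_2$. Suppose that each $H$ among the $F_j$ and $G_j$ satisfies
\begin{equation}\label{eq:corner}
H(z_1)\tilde H(\tilde z_2)>0\qquad\text{and}\qquad H(z_2)\tilde H(\tilde z_1)>0.
\end{equation}
Then $f(z_1)g(z_2)-g(z_1)f(z_2)$ and $\tilde f(\tilde z_1)\tilde g(\tilde z_2)-\tilde g(\tilde z_1)\tilde f(\tilde z_2)$ are nonzero and have the same sign.
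\end{lem}

\begin{proof}
Consider a function $H$ on $[z_1,z_2]$ and its counterpart $\tilde H$ on $[\tilde z_1,\tilde z_2]$. Call $H$ \emph{steady} if both functions are everywhere positive or both are everywhere negative. If \eqref{eq:corner} holds and both are nondecreasing, then
\[\sgn H(z_1)\le\sgn H(z_2)=\sgn\tilde H(\tilde z_1)\le\sgn\tilde H(\tilde z_2)=\sgn H(z_1),\]
so $H$ is steady. The same holds if both are nonincreasing. Thus a function satisfying \eqref{eq:corner} is steady whenever its derivative is steady, or it and its counterpart are constant.

Since $F_{m-1}$ and $\tilde F_{m-1}$ are constant and $F_j'=F_{j+1}$, all the $F_j$ are steady. The quotients $G_j/F_{j+1}$ are therefore defined on the intervals, and they satisfy \eqref{eq:corner}. With the convention $G_{m-1}=0$, we have
\[\left(\frac{G_j}{F_{j+1}}\right)'=\left(f^{(j)}\frac{g^{(j+1)}}{f^{(j+1)}}-g^{(j)}\right)'=\frac{F_jG_{j+1}}{F_{j+1}^2}.\]
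Downward induction from $j=m-2$ shows that each $G_j/F_{j+1}$, and hence each $G_j$, is steady. Finally, $(g/f)'=G_0/f^2$, so
\[f(z_1)g(z_2)-g(z_1)f(z_2)=f(z_1)f(z_2)\int_{z_1}^{z_2}\frac{G_0}{f^2}\,dz\]
has the sign of $G_0$. Likewise the second expression has the sign of $\tilde G_0$.
\end{proof}

\subsection{The upper bound}

We bound the number of lenses with disjoint intervals, then the number of vertices in a band of levels, and then the VC dimension.

\subsubsection*{Counting lenses}

\begin{lem}\label{lem:lens}
In a generic family of $N$ polynomials of degree $d$, any set of lenses with pairwise disjoint intervals has size $O(dN^{5/3})$.
\end{lem}

\begin{proof}
Let $K$ be the size of the set. Since $K\le dN^2$, we may assume that $N\ge512$. Put $m=\lfloor N^{1/3}\rfloor$, $q=m^2$ and $r=6m^2$. Then $m\ge8$ and $N\ge8q$. Define vectors with $r$ coordinates by
\[\kappa(y,z)=(y^\mu z^\nu)_{0\le\mu<6m,\ 0\le\nu<m},\qquad \kappa_{c,j}(x)=(\partial_z^j\kappa)\bigl(p_c(x),p_c'(x)\bigr).\]
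The entries of $\kappa_{c,j}$ are polynomials in $x$ of degree at most $7md$.

\medskip\noindent\emph{Step 1: samples and their determinants.}
A \emph{type} is a subset of $\{0,\dots,m-1\}$ of the form $\{j\}$ or $\{j,j+1\}$. The type $\{0\}$ is \emph{plain}, and the other $2m-2$ types are \emph{special}. A \emph{sample} $S$ is a set of distinct curves, with a type $\tau_c$ assigned to each member $c$. Its \emph{vectors} are the $\kappa_{c,j}$ with $c\in S$ and $j\in\tau_c$, and we call $j$ the \emph{order} of $\kappa_{c,j}$. A sample is \emph{admissible} if it has at most $q+2$ members and uses each special type at most $2m$ times. It then has at most $2q+4\le3m^2$ vectors.

We claim that the vectors of an admissible sample are linearly independent at $x=0$. First consider the members of special type. Each $j$ lies in at most three special types, so these members contribute at most $6m$ vectors of order $j$. Given a nontrivial linear relation among their vectors, let $j$ be the least order that occurs in it, and look at the coordinates $(\mu,j)$ for $0\le\mu<6m$. Vectors of higher order vanish there, and $\kappa_{c,j}(0)$ has entries $j!\,p_c(0)^\mu$. The numbers $p_c(0)$ are distinct, so this contradicts the nonvanishing of the Vandermonde determinant.

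Now add the plain members $c$ one at a time. There are fewer than $r$ earlier vectors, so some nonzero linear functional annihilates them. We may take its coefficients in the field generated by the coefficients of the earlier curves. Its value on $\kappa_{c,0}(0)$ is a nonzero polynomial over that field, evaluated at $(p_c(0),p_c'(0))$. By genericity this value is nonzero. This proves the claim.

Fix $\xi_1,\dots,\xi_r\in\RR^r$. For an admissible sample $S$ with $e$ vectors, listed in any fixed order, put
\[\Delta_S(x)=\det\bigl(\text{vectors of }S,\ \xi_1,\dots,\xi_{r-e}\bigr).\]
By the claim, $\Delta_S(0)$ is a nonzero polynomial in the entries of the $\xi_i$. There are finitely many samples, so we can choose the $\xi_i$ to make all these values nonzero. Each $\Delta_S$ is then a nonzero polynomial in $x$ of degree at most $21m^3d$.

\medskip\noindent\emph{Step 2: every lens produces a root.}
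Call a sample $R$ \emph{regular} if it has exactly $q$ members and uses each special type fewer than $2m$ times. Let $R$ be regular, and take a lens with curves $a,b\notin R$ and interval $(s,t)$. We claim that at least one of the following holds.
\begin{enumerate}
\item[(I)] For some sample $S$ obtained by adding one of $a,b$ to $R$, with some type, $\Delta_S$ has a root in $[s,t]$.
\item[(II)] For the sample $S$ obtained by adding both $a$ and $b$ to $R$ as plain members, $\Delta_S$ has a root in $(s,t)$.
\end{enumerate}
All these samples are admissible. Let $e$ be the number of vectors of $R$. Put $\eta=\xi_{r-e-1}$ and
\[\omega_x(u,u')=\det\bigl(\text{vectors of $R$ at $x$},\ \xi_1,\dots,\xi_{r-e-2},\ u,\ u'\bigr).\]
Up to sign, the polynomials in (I) are $\omega_x(\eta,\kappa_{c,j}(x))$ and $\omega_x(\kappa_{c,j}(x),\kappa_{c,j+1}(x))$ for $c\in\{a,b\}$. The polynomial in (II) is $\pm\omega_x(\kappa_{a,0}(x),\kappa_{b,0}(x))$.

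Suppose that (I) fails. Then each polynomial in (I) has the same nonzero sign at $s$ and at $t$. In particular there is a vector $\eta'$ with $\omega_s(\eta,\eta')=1$. For all $u,u'$ we have
\[\omega_s(u,u')=\omega_s(\eta,u)\,\omega_s(\eta',u')-\omega_s(\eta',u)\,\omega_s(\eta,u').\]
Indeed, both sides are alternating forms on the two-dimensional quotient of $\RR^r$ by the first $r-2$ columns, and they agree at $(\eta,\eta')$. Put
\[f(z)=\omega_s\bigl(\eta,\kappa(p_a(s),z)\bigr),\qquad g(z)=\omega_s\bigl(\eta',\kappa(p_a(s),z)\bigr).\]
Since $p_a(s)=p_b(s)$, the functions of Lemma \ref{lem:thom} satisfy, for both $c=a$ and $c=b$,
\[F_j(p_c'(s))=\omega_s(\eta,\kappa_{c,j}(s)),\qquad G_j(p_c'(s))=\omega_s(\kappa_{c,j}(s),\kappa_{c,j+1}(s)).\]
Define $\tilde f,\tilde g$ in the same way at $t$, with a new choice of $\eta'$. Name the two curves so that
\[z_1:=p_a'(s)<z_2:=p_b'(s),\qquad \tilde z_1:=p_b'(t)<\tilde z_2:=p_a'(t).\]
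The absence of sign changes for $c=a$ gives the first inequality in \eqref{eq:corner}, and for $c=b$ it gives the second. By Lemma \ref{lem:thom}, the numbers $\omega_s(\kappa_{a,0}(s),\kappa_{b,0}(s))$ and $\omega_t(\kappa_{b,0}(t),\kappa_{a,0}(t))$ have the same nonzero sign. Since $\omega_t$ is alternating, the polynomial in (II) changes sign between $s$ and $t$. So (II) holds.

\medskip\noindent\emph{Step 3: double counting.}
To draw a random sample of a given size, choose its curves uniformly and then choose their types independently. Give each special type probability $1/(4m)$, and give the plain type the remaining probability, which is at least $1/2$. Let $\pi(S)$ be the probability of $S$ among samples of its size. Since $\binom N{i+1}\le\frac Nq\binom Ni$ for $i\ge q$,
\[\pi(R)\le\frac{4mN}{q}\,\pi(S)\ \text{ in case (I)},\qquad \pi(R)\le\frac{4N^2}{q^2}\,\pi(S)\ \text{ in case (II)}.\]

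A random sample of size $q$ fails to be regular with probability at most
\[2m\binom q{2m}(4m)^{-2m}\le2m\cdot8^{-m}\le\tfrac14.\]
It contains a curve of a given lens with probability at most $2q/N\le1/4$. Give weight $\pi(R)$ to each pair consisting of a regular sample $R$ and one of our $K$ lenses whose curves are not in $R$. The total weight is at least $K/2$.

Charge each such pair to a sample $S$ and a root of $\Delta_S$ supplied by Step 2. The intervals of our lenses are disjoint, so a root lies in at most one of them and in at most two of their closures. In case (I), the sample $R$ is recovered from $S$ by deleting one of the two curves of the lens. So a given $S$ and root are charged at most four times. In case (II) they are charged at most once. Summing over $S$ gives
\[\frac K2\le21m^3d\left(4\cdot\frac{4mN}{q}+\frac{4N^2}{q^2}\right)=336\,dm^2N+\frac{84\,dN^2}{m}=O(dN^{5/3}).\qedhere\]
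\end{proof}

\subsubsection*{From lenses to levels}

The next argument follows Chan \cite{Chan}.

\begin{prop}\label{prop:band}
Take a generic family of $n$ polynomials of degree $d$ and an integer $k$. For every integer $1\le w\le n$,
\[V_w:=\sum_{|j-k|<w}v_j=O(dn^{5/3}w^{1/3}).\]
\end{prop}

\begin{proof}
The \emph{corridor} at $x$ is the set of curves whose rank lies in $[k-w+1,k+w]$. It has at most $2w$ members. It changes only at the $V_{w+1}-V_w$ vertices of levels $k\pm w$, where one curve enters and one leaves.

A \emph{visit} is a pair of curves together with a maximal open interval on which both belong to the corridor. A visit begins either at $-\infty$ or when one of its curves enters. So there are at most $2w^2+(2w-1)(V_{w+1}-V_w)$ visits. Each vertex counted by $V_w$ lies within a visit of its two curves. Unless it is the first crossing of that visit, it is the right end of a lens with both ends in the visit. Let $\Lambda_w$ be the number of these \emph{corridor lenses}. Then
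\begin{equation}\label{eq:chan}
V_w\le(2w-1)(V_{w+1}-V_w)+2w^2+\Lambda_w.
\end{equation}

To bound $\Lambda_w$, keep each curve independently with probability $p=1/(10w)$. A corridor lens \emph{survives} if both its curves are kept. Select each surviving lens whose left end is not in the interval of another surviving lens. Distinct lenses have distinct left ends, so the selected lenses have disjoint intervals.

Fix a corridor lens with curves $a,b$ and left end $s$. Any corridor lens whose interval contains $s$ belongs to a pair other than $\{a,b\}$ in the corridor at $s$, and each pair has at most one such lens. At most $4w$ of these pairs meet $\{a,b\}$, and at most $2w^2$ do not. Given that our lens survives, it is therefore selected with probability at least $1-4wp-2w^2p^2\ge1/2$.

The number $N$ of kept curves satisfies $\mathbb E N^2\le(pn)^2+pn\le(n/w)^2$. By Lemma \ref{lem:lens} and Jensen's inequality,
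\[\tfrac12p^2\Lambda_w=O(d\,\mathbb E N^{5/3})=O\bigl(d(n/w)^{5/3}\bigr).\]
Hence $2w^2+\Lambda_w\le Aw^{1/3}$ for all $w\le n$, where $A=Cdn^{5/3}$ and $C\ge1$ is an absolute constant.

We now prove $V_w\le3Aw^{1/3}$ by downward induction on $w$. For $w=n$ this follows from $V_n\le dn^2$. For $w<n$, rearranging \eqref{eq:chan} gives
\[V_w\le\Bigl(1-\frac1{2w}\Bigr)V_{w+1}+\frac{Aw^{1/3}}{2w}
\le3Aw^{1/3}\left[\Bigl(1-\frac1{2w}\Bigr)\Bigl(1+\frac1{3w}\Bigr)+\frac1{6w}\right]\le3Aw^{1/3}.\qedhere\]
\end{proof}

\begin{restate}{thm:upper}
Let $d\ge2$. For any $T$ and any weights of degree at most $d$,
\[VC(\BPW)\le\log d+\tfrac{11}{6}\log\log d+O(1).\]
\end{restate}

\begin{proof}
Suppose that $n\ge4$ pairs with polynomials $P_1,\dots,P_n$ are shattered. Put $c_i=P_i(0)$, and from now on treat $c_i$ as a constant unrelated to $P_i$. For each labeling, fix a point $(\delta,\lambda)$ that realizes it.

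Add a small positive constant to each $P_i$. Then every $P_i(\delta)+\lambda c_i$ is nonzero at each of the $2^n$ points, and the labels are unchanged. These signs persist under small perturbations. So we may first assume that every $c_i$ is nonzero, then that the polynomials $p_i=-P_i/c_i$ form a generic family of degree $d$, and finally that none of the points has the abscissa of a vertex.

Since $P_i(\delta)+\lambda c_i=c_i(\lambda-p_i(\delta))$, every subset of $[n]$ is the set of curves below one of the points. The set of the $j$ lowest curves changes only at vertices of level $j$. Thus $\binom nj\le v_j+1$ for every $j$.

Take $k=\lfloor n/2\rfloor$ and $w=\lceil\sqrt n\rceil+1\le n$. By Chebyshev's inequality and Proposition \ref{prop:band},
\[\tfrac34\,2^n\le\sum_{|j-k|<w}\binom nj\le V_w+2w=O(dn^{11/6}).\]
It follows that $n=O(\log d)$, and then that $n\le\log d+\frac{11}6\log\log d+O(1)$.
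\end{proof}

\subsection{The lower bound}

Say that a list of $n$ nonvertical lines \emph{cuts off} a set $A\subseteq[n]$ if some point lies strictly below the lines indexed by $A$ and strictly above the others. The next lemma shows that each such list can be imitated at a cost of two in the degree.

\begin{lem}\label{lem:interp}
Suppose that there are $B$ lists of $n$ lines such that every subset of $[n]$ is cut off by one of them. If $d\ge2B$ and the weights are spanning, then $VC(\BPW)\ge n$.
\end{lem}

\begin{proof}
Let $y=a_{ij}x+b_{ij}$ be line $i$ of list $j$. Fix distinct $\delta_1,\dots,\delta_B\in(0,1)$. For $\varepsilon>0$, Hermite interpolation gives a unique polynomial $P_i$ of degree at most $2B$ with
\[P_i(0)=-1,\qquad P_i(\delta_j)=1+\varepsilon b_{ij},\qquad P_i'(\delta_j)=a_{ij}\qquad(1\le j\le B).\]
Its coefficients stay bounded as $\varepsilon\to0$. Suppose that list $j$ cuts off $A$ at the point $(x,y)$. At $\delta=\delta_j+\varepsilon x$ and $\lambda=1+\varepsilon y$,
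\[P_i(\delta)+\lambda P_i(0)=\varepsilon(a_{ij}x+b_{ij}-y)+o(\varepsilon).\]
For small $\varepsilon$, this is nonnegative exactly when $i\in A$, and both $\delta$ and $\beta=1/(1+\lambda)$ lie in $(0,1)$. There are finitely many sets $A$, so one $\varepsilon$ works for all of them.
\end{proof}

Consider an even number $N$ of points in the plane, no three collinear. A \emph{halving line} passes through two of them and has $(N-2)/2$ on each side. Let $h(N)$ be the largest possible number of halving lines. T\'oth \cite{Toth} proved that there is a constant $c_0>0$ with
\begin{equation}\label{eq:toth}
h(N)\ge N\,2^{c_0\sqrt{\log N}}\qquad\text{for all sufficiently large even }N.
\end{equation}
Rotate an extremal set so that its first coordinates are distinct, and replace each point $(a,b)$ by the line $y=ax+b$. This gives $N$ lines with $h(N)$ \emph{halving vertices}: crossings of two lines with $(N-2)/2$ lines strictly above and as many strictly below.

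\begin{prop}\label{prop:cover}
Let $N\ge2$ be even, and let $n\ge3$ satisfy $n\ge100N^2\ln n$. If the weights are spanning and
\[d\ge24X,\qquad\text{where }X=\frac{2^nN\ln n}{n^{3/2}h(N)},\]
then $VC(\BPW)\ge n$.
\end{prop}

\begin{proof}
Put $h=h(N)$ and $M=\lfloor n/N\rfloor$. The hypothesis gives $M\ge n/(2N)$ and $M\ge8\sqrt{n\ln n}\ge4N$. Take $N$ lines with $h$ halving vertices, and replace each line by a bundle of $M$ very close parallel copies.

Near a halving vertex, two bundles form a grid. For any $1\le u,u'\le M-1$, the grid has a cell lying below exactly $u$ lines of the first bundle and $u'$ lines of the second. Choose a point in each such cell. It cuts off a set of size $NM/2+u+u'-M$. These sets are all different, since a set determines the two bundles that it splits, as well as $u$ and $u'$. Complete the list to $n$ lines by adding $n-NM<N$ lines below all the chosen points.

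Let $k$ be an integer with $|k-n/2|\le M/8$. Then $|k-NM/2|\le M/4$, so each halving vertex supplies $M-1-|k-NM/2|\ge M/2$ sets of size $k$. If we permute the list uniformly at random, a given set of size $k$ is therefore cut off with probability at least
\[\frac{hM}{2\binom nk}\ge\frac{hn^{3/2}}{4N2^n}=\frac{\ln n}{4X}.\]
Here we used $\binom nk\le2^n/\sqrt n$. With $\lceil8X\rceil$ independent permutations, the set is missed with probability at most $n^{-2}$.

By Hoeffding's inequality, the sets whose size differs from $n/2$ by more than $M/8$ form a fraction at most $2\exp(-M^2/(32n))\le2n^{-2}$ of all sets. So some choice of the permutations misses at most $3\cdot2^n/n^2$ sets in total. Cut off each missed set with its own list of horizontal lines.

Since $h/N\le N\le\sqrt n$, we have $X\ge2^n/n^2\ge1$. The number of lists is thus at most $8X+1+3X\le12X$, and Lemma \ref{lem:interp} applies.
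\end{proof}

\begin{restate}{thm:lower}
There is a constant $c>0$ such that, for all sufficiently large $d$ and all spanning weights,
\[VC(\BPW)\ge\log d+\tfrac32\log\log d+c\sqrt{\log\log d}.\]
\end{restate}

\begin{proof}
Put $c_1=c_0/4$ and $n=\lfloor\log d+\frac32\log\log d+c_1\sqrt{\log\log d}\rfloor$. Let $N$ be the largest even integer with $n\ge100N^2\ln n$. For large $d$ we have $n\ge\log d$ and $\log N\ge\frac14\log n$. By \eqref{eq:toth},
\[24X\le\frac{24\cdot2^n\ln n}{n^{3/2}\,2^{2c_1\sqrt{\log n}}}\le\frac{2^n}{n^{3/2}\,2^{c_1\sqrt{\log n}}}\le d.\]
Proposition \ref{prop:cover} gives $VC(\BPW)\ge n$, and we may take $c=c_1/2$.
\end{proof}

\subsection{A Remark on Halving Lines}

Proposition \ref{prop:cover} also turns upper bounds on the VC dimension into upper bounds on halving lines.

\begin{cor}
Let $\gamma>0$ be fixed. If $VC(\QHD)\le\log T+(\gamma+o(1))\log\log T$, then $h(N)\le N^{2\gamma-2+o(1)}$.
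\end{cor}

\begin{proof}
For large even $N$, apply Proposition \ref{prop:cover} with $n=\lceil N^2\ln^2N\rceil$ and $T=\lceil24X\rceil+1$. Then $T\to\infty$ and $T\le26X\le2^n$. The hypothesis gives $2^n\le26Xn^{\gamma+o(1)}$, that is, $h(N)\le Nn^{\gamma-3/2+o(1)}$.
\end{proof}

An upper bound with $\gamma=3/2$ would thus give $h(N)=N^{1+o(1)}$, as conjectured by Erd\H{o}s, Lov\'asz, Simmons and Straus \cite{ELSS}. Any $\gamma<5/3$ would give a power saving over Dey's bound $O(N^{4/3})$ \cite{Dey}. Such a saving, with an unspecified exponent, is the subject of a 2026 preprint \cite{OpenAI}.

\appendix
\section{Balanced Paths in the Hypercube}

\begin{proof}[Proof of Lemma \ref{lem:gray}]
The case $n=1$ is trivial, so let $n\ge2$. The \emph{count vector} of a path records how often each coordinate changes. Call $t\in\mathbb Z^n$ \emph{near-balanced} if its entries sum to $2^n-1$, differ pairwise by at most $2$, and are not all of the same parity. We show that every near-balanced vector is the count vector of a Hamiltonian path.

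This suffices because $n$ does not divide $2^n-1$. (Otherwise the order of $2$ modulo the least prime factor $p$ of $n$ would divide $\gcd(n,p-1)=1$.) So an integer vector with sum $2^n-1$ whose entries differ by at most $1$ is near-balanced.

For $n=2$ and $n=3$, the only near-balanced vectors up to order are $(1,2)$ and $(2,3,2)$. They are realized by the paths
\[00,01,11,10\qquad\text{and}\qquad000,001,011,111,101,100,110,010.\]
We pass from $n$ to $n+2$. Let $t\in\mathbb Z^{n+2}$ be near-balanced. Two of its entries differ by exactly $1$, so we may assume that $\{t_{n+1},t_{n+2}\}=\{L,L+1\}$. The set $J=\{i\le n:t_i\text{ is odd}\}$ then has even size.

For every proper subset of $[n]$ of odd size, some near-balanced vector is odd exactly on that subset. To find one, minimize the sum of squares subject to the required sum and parities. If two entries differed by at least $3$, moving $2$ from the larger to the smaller would lower the sum of squares.

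Pick $j\in J$, or any $j\in[n]$ if $J$ is empty. Let $c,c'\in\mathbb Z^n$ be near-balanced vectors that are odd exactly on $\{j\}$ and on $J\triangle\{j\}$, respectively. Then $t_i\equiv c_i+c_i'\pmod2$ for $i\le n$. We claim that
\begin{equation}\label{eq:range}
c_i+c_i'-1\le t_i\le3c_i+c_i'+1\qquad(i\le n).
\end{equation}
In dimensions $2,\dots,7$, the entries of a near-balanced vector lie respectively in
\[[1,2],\quad[2,3],\quad[3,5],\quad[5,7],\quad[9,12],\quad[17,19].\]
This gives \eqref{eq:range} for $n\le5$. In every dimension $n$, the entries are within $2$ of $\mu_n=(2^n-1)/n$. For $n\ge6$, the claim therefore follows from
\[\mu_{n+2}\ge3\mu_n\ge2\mu_n+5,\qquad4\mu_n-\mu_{n+2}=\frac{2^{n+3}-3n-8}{n(n+2)}\ge9.\]

By \eqref{eq:range} and parity, $e_i=(3c_i+c_i'-t_i)/2$ is an integer between $0$ and $c_i$. Summing gives $\sum_{i\le n}e_i=L-1$. By induction there is a Hamiltonian path of $\{0,1\}^n$ with count vector $c$. Delete $e_i$ of its edges in direction $i$, for each $i$, leaving $L$ consecutive segments.

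View $\{0,1\}^{n+2}$ as four copies of $\{0,1\}^n$, indexed by the last two coordinates. Traverse each odd-numbered segment forward in copy $00$, backward in copy $01$, and forward in copy $11$. Traverse each even-numbered segment in the same way, using the copies in the order $11,01,00$. Join consecutive segments by the deleted edge between them, in the current copy.

This path covers three copies and ends in copy $00$ or $11$. Step into copy $10$, and cover it with a translate of a Hamiltonian path with count vector $c'$, which also exists by induction. Coordinate $i\le n$ changes $3(c_i-e_i)+e_i+c_i'=t_i$ times. The last two coordinates change $L$ and $L+1$ times in some order. After exchanging them if necessary, the count vector is $t$.
\end{proof}

\end{document}
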